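# FEASIBLE ITERATES FOR A DISTRIBUTED PROXIMAL-GRADIENT METHOD WITH AN EXACT PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed proximal-gradient method of Li et al. minimizes a sum of smooth convex functions under common convex inequality constraints. It uses an exact penalty whose parameter, $\Lambda$, is computed from a Slater vector. We ask which multiples of $\Lambda$ make every iterate feasible, for every problem, when all agents start at that vector. With exact averaging the least such multiple is $2$, and the least multiple that covers the first $K$ iterations is $2-\pi^2/\log K+O((\log K)^{-3/2})$. Both values are sharp already for linear programs in three variables. We then consider all time-varying doubly stochastic networks, on a fixed set of at least two agents, that contract disagreement by a factor $\gamma\in(0,1)$ per step. For these, a finite multiple exists if and only if iteration $k$ uses at least $\log_{1/\gamma}k-O(1)$ consensus steps. For affine constraints the threshold is $\frac12\log_{1/\gamma}k-O(1)$. The multiples do not depend on the dimension, the Lipschitz constant or the size of the feasible set.

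2020 *Mathematics subject classification*: 90C25.

*Keywords and phrases*: distributed algorithm, exact penalty, Slater vector, feasible iterates, multi-step consensus.

## 1. Introduction

Networks of sensors, generators and controllers often have to agree on a decision whose cost is spread over their members. The decision is usually restricted by physical limits, and the computation may be interrupted long before it converges. It then matters whether the estimate currently held by an agent respects those limits.

Consensus-based methods treat constraints in several ways. Nedić et al. [12] projected each estimate onto the constraint set, and Zhu and Martínez [18] introduced dual variables. Li et al. [9] replaced the constraints by an exact penalty and applied proximal-gradient steps with multi-step consensus, in the manner of Chen and Ozdaglar [2]. Their penalty parameter $\Lambda$ is a locally computable version of the bound on optimal multipliers given by a Slater vector, which goes back to Uzawa [16] (see also [11]). Such a bound ensures that the penalized and constrained problems have the same solutions [1]. It gives no guarantee that the iterates leading to a solution are feasible.

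Feasibility along a trajectory has been studied for continuous-time methods (see for example [4, 6, 7]). Forti et al. [7] proved that, for a large enough penalty, the subgradient flow enters the feasible set and stays there. Cherukuri and Cortés [4] obtained feasibility at all times for a distributed dispatch algorithm. The thresholds in these two papers involve gradient bounds over a bounded region. They can be arbitrarily larger than the Slater bound, which involves only a difference of objective values.

In this paper, we start the method of [9] at the Slater vector that defines $\Lambda$, and ask whether a fixed multiple of $\Lambda$ keeps all iterates feasible. To our knowledge, this question has not been considered. We assume that the local objectives are convex with Lipschitz gradients, that the constraints are convex, and that $\Lambda$ is finite.

With exact averaging, $2\Lambda$ suffices and no smaller multiple does. In particular, Uzawa's bound, multiplied by two, holds for the multipliers of every step of the projected-gradient method started at the Slater vector. The factor two arises because the iterates can turn around and move back towards their starting point. We determine the least loss of speed in such a turn, which gives the factor $2-(\pi^2+o(1))/\log K$ for $K$ iterations.

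With inexact averaging, let $\varepsilon_k$ bound the relative error of the averaging weights at iteration $k$. We prove that a finite multiple exists exactly when $\varepsilon_k=O(1/k)$. For affine constraints, the condition is $\varepsilon_k=O(1/\sqrt k)$. Logarithmically many consensus steps are known to be sufficient for fast convergence [2, 8]. On time-varying networks, we show that they are also necessary for feasibility with a problem-independent multiple, and we find the coefficient of the logarithm.

Section 2 collects estimates for the projected-gradient method. Section 3 describes the algorithm and reduces feasibility to a scalar inequality. The two main theorems are proved in Section 4. Section 5 gives a small example that can be checked by hand, and Section 6 concludes the paper.

## 2. Preliminaries

**2.1. Notation and definitions** We use the Euclidean inner product and norm, and write $x(l)$ for the $l$th entry of $x$. The $N\times N$ matrix with all entries $1/N$ is denoted by $U$. Logarithms without a base are natural. The letter $C$ denotes an absolute constant that may change from line to line. For a convex function $h$, put
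$$\mathrm{Prox}^L_h\{z\}=\arg\min_x\{h(x)+\tfrac L2\|x-z\|^2\}.$$

The projection $\Pi$ onto a nonempty closed convex set $X$ is firmly nonexpansive:
$$\|\Pi z-\Pi z'\|^2\le\langle z-z',\Pi z-\Pi z'\rangle .$$
A convex function $f$ with a $1$-Lipschitz gradient satisfies [13, Theorem 2.1.5]
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{2.1}$$
Adding (2.1) to the same inequality with $x$ and $y$ exchanged shows that
$$\|x-\nabla f(x)-y+\nabla f(y)\|^2\le\|x-y\|^2-\|\nabla f(x)-\nabla f(y)\|^2. \tag{2.2}$$

**2.2. Projected-gradient method** For such $X$ and $f$, let $Tx=\Pi(x-\nabla f(x))$. The estimates below are known, or are minor variants of known ones. In particular, (2.5) is due to Zhang and Zhang [17] (see also [3, 15]). We prove them in the form that we need.

**Proposition 2.1.** *Let $x^+=Tx$, $s=x-x^+$, $s^+=x^+-Tx^+$ and $\nu=s-\nabla f(x)$. For every $y\in X$, we have $\langle\nu,x^+-y\rangle\ge0$ and*
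$$f(x^+)-f(y)+\langle\nu,x^+-y\rangle+\tfrac12\|s^+\|^2\le\tfrac12\|x-y\|^2-\tfrac12\|x^+-y\|^2. \tag{2.3}$$
*Moreover,*
$$\|s-s^+\|^2\le2(\|s\|^2-\|s^+\|^2). \tag{2.4}$$

**Proof.** The vector $\nu$ is normal to $X$ at $x^+$, which gives the first claim. Put $e=\nabla f(x)-\nabla f(x^+)$. Firm nonexpansiveness and (2.2) give
$$\|s^+\|^2+\|s-e-s^+\|^2\le\|s-e\|^2\le\|s\|^2-\|e\|^2,$$
which implies (2.4). Add (2.1) for the pair $(x,x^+)$ to $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$. The result is
$$f(x^+)-f(y)+\tfrac12\|s-e\|^2\le\langle s-\nu,x^+-y\rangle+\tfrac12\|s\|^2 .$$
Since $\|s^+\|\le\|s-e\|$, this proves (2.3). □

**Proposition 2.2.** *Let $y_0\in X$, $y_j=Ty_{j-1}$ and $s_j=y_{j-1}-y_j$. Then $\|s_j\|$ is nonincreasing and, for $j,m\ge1$,*
$$f(y_{j-1})-f(y_j)\ge\tfrac12(\|s_j\|^2+\|s_{j+1}\|^2), \tag{2.5}$$
$$\Big(\sum_{j=1}^m\|s_j\|\Big)^2\le(m+1)\big(f(y_0)-\inf_Xf\big), \tag{2.6}$$
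$$m\|s_{m+1}\|\le\|y_m-y_0\|. \tag{2.7}$$

**Proof.** Monotonicity follows from (2.4), and (2.5) follows from (2.3) with $x=y=y_{j-1}$. Summing (2.5) gives $\frac12\|s_1\|^2+\sum_{j=2}^m\|s_j\|^2\le f(y_0)-\inf_Xf$. The Cauchy–Schwarz inequality then gives (2.6). Finally, put
$$\Phi_j=\tfrac12\|y_j-y_m\|^2+j(f(y_j)-f(y_m))+\tfrac12j^2\|s_{j+1}\|^2 .$$
By (2.3) and (2.5), $\Phi_{j+1}-\Phi_j\le\frac12j(j+1)(\|s_{j+2}\|^2-\|s_{j+1}\|^2)\le0$. The inequality $\Phi_m\le\Phi_0$ is (2.7). □

## 3. Problem and algorithm

**3.1. Problem** A network of $N$ agents is to solve
$$\min_{x\in X}F(x)=\sum_{i=1}^Nf_i(x),\qquad X=\{x\in\mathbb R^d\mid g_l(x)\le0,\ l=1,\dots,p\}.$$
Agent $i$ knows $f_i$ and $g=(g_1,\dots,g_p)^T$. Let $F^*=\inf_XF$ and $\mathcal L^i(x,\lambda)=f_i(x)+\lambda^Tg(x)/N$.

**Assumption 3.1.**

(a) *Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and each $g_l:\mathbb R^d\to\mathbb R$ is convex.*

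(b) *A Slater vector $x^\circ$ is given, so that $\delta=\min_l\{-g_l(x^\circ)\}>0$.*

(c) *A vector $\bar\lambda\in\mathbb R^p_+$ is given for which every $\mathcal L^i(\cdot,\bar\lambda)$ is bounded below.*

Unlike [9], we do not assume bounded gradients or subgradients.

**3.2. Penalty parameter and algorithm** Let $P=\max\{0,g_1,\dots,g_p\}$. For $\tau>0$, the parameter proposed in [9, equation (3.6)] is
$$\Lambda=\frac1\delta\sum_{i=1}^N\Big[f_i(x^\circ)-\inf_x\mathcal L^i(x,\bar\lambda)\Big]+\tau .$$
Since $\mathcal L^i\le f_i$ on $X$, we have $\Lambda>(F(x^\circ)-F^*)/\delta$.

**Algorithm 1** (the method of [9], started at the Slater vector). Choose $c>0$ and set $x_i^{(0)}=x^\circ$. For $k\ge1$, agent $i$ computes
$$z_i^{(k)}=x_i^{(k-1)}-\tfrac1L\nabla f_i(x_i^{(k-1)}),\qquad \hat z_i^{(k)}=\sum_{j=1}^N\chi^{(k)}_{ij}z_j^{(k)},\qquad x_i^{(k)}=\mathrm{Prox}^L_{cP/N}\{\hat z_i^{(k)}\}.$$

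Here $\chi^{(k)}$ is the product of the weight matrices used in the consensus steps of iteration $k$. We describe the network by a sequence $\varepsilon=(\varepsilon_k)$ of nonnegative numbers.

**Assumption 3.2.** *Each $\chi^{(k)}$ is nonnegative and doubly stochastic, and $|N\chi^{(k)}_{ij}-1|\le\varepsilon_k$ for all $i,j$.*

Exact averaging is the case $\varepsilon=0$. For the networks and the schedule in [9], the estimate of Nedić and Ozdaglar [10] allows $\varepsilon_k=N\Gamma\gamma^k$, where $\Gamma>0$ and $\gamma\in(0,1)$ are network constants [9, Proposition 3.4].

We call $\theta$ a *safe factor* for a class of problems and networks if, throughout the class and for all $\bar\lambda$ and $\tau$ as above, $c\ge\theta\Lambda$ implies $x_i^{(k)}\in X$ for all $i$ and $k$. We study three quantities:

- $\Theta_1(\varepsilon)$ is the infimum of the safe factors under Assumptions 3.1 and 3.2, over all $N$, $d$, $p$ and $L$;
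- $\Theta_2(\varepsilon)$ is the same infimum when the constraints are affine;
- $\theta_K$ is defined like $\Theta_1(0)$, with feasibility required only for $k\le K$.

**3.3. How to test feasibility** Translate $x^\circ$ to the origin and divide $f_i,\bar\lambda,\tau,c$ by $L$. Then divide $g$ by $\delta$ and multiply $\bar\lambda,\tau,c$ by $\delta$. Neither the algorithm nor $c/\Lambda$ changes. After adding constants to the $f_i$, we may therefore assume in the proofs that
$$x^\circ=0,\qquad L=\delta=1,\qquad \inf_x\mathcal L^i(x,\bar\lambda)=0 .$$
Then $f_i\ge0$ on $X$. Put
$$f=F/N,\qquad \Delta=f(0),\qquad \Delta_*=f(0)-\inf_Xf .$$
Thus $\Delta_*\le\Delta$ and $\Lambda=N\Delta+\tau$. The maps $\Pi$ and $T$ now refer to this $X$ and this $f$.

**Proposition 3.3.** *Let $x=\Pi z$, $\sigma=\langle z-x,x\rangle$ and $a>0$.*

(i) *If $a\ge\sigma$, then $\mathrm{Prox}^1_{aP}\{z\}=x$.*

(ii) *Suppose that every constraint active at $x$ is affine, with $g_l(0)=-1$. If $a<\sigma$, then $\mathrm{Prox}^1_{aP}\{z\}\notin X$.*

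**Proof.** Put $\nu=z-x$.

(i) For every $y$, convexity and $g_l(0)\le-1$ imply $y/(1+P(y))\in X$. Hence $\langle\nu,y\rangle\le(1+P(y))\sigma$, and so $\langle\nu,y-x\rangle\le aP(y)$. As $P(x)=0$, this says that $\nu\in a\,\partial P(x)$, which is the optimality condition for the proximal step.

(ii) A feasible proximal point minimizes $\|\cdot-z\|$ over $X$. It would thus equal $x$, and we would have $\nu\in a\,\partial P(x)$. For small $t>0$, the hypothesis gives $P((1+t)x)\le t$. Then $t\sigma\le at$, a contradiction. □

The *projected iteration* is Algorithm 1 with its last step replaced by $x_i^{(k)}=\Pi\hat z_i^{(k)}$. Its *loads* are the nonnegative numbers
$$\sigma_i^{(k)}=\langle\hat z_i^{(k)}-x_i^{(k)},x_i^{(k)}\rangle .$$
By Proposition 3.3(i) and induction, the two iterations coincide as long as the loads are at most $c/N$. Conversely, they coincide as long as the iterates of Algorithm 1 are feasible.

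## 4. Main results

**4.1. Exact averaging** When $\varepsilon=0$, all agents in the projected iteration hold $y_k=T^k0$ and have the same load $\sigma_k$.

**Lemma 4.1.** *For all $k$, we have $\sigma_k\le2\Delta_*$. If $k\le K$ and $K\ge2$, then*
$$\sigma_k\le\Big(2-\frac{\pi^2}{\log K}+\frac{C}{(\log K)^{3/2}}\Big)\Delta_* .$$

**Proof.** Write $k=n+1$ and list the steps backwards as $w_l=s_{k-l}$, $0\le l\le n$. Put
$$a_l=\|w_l\|,\qquad b_l=a_l^2-a_0^2,\qquad q_m=\frac1{m+1}\sum_{l=0}^mb_l .$$
These three sequences are nonnegative and nondecreasing. By (2.3) with $x=y_n$ and $y=0$,
$$\sigma_k\le\Delta_*+I,\qquad I=\tfrac12\|y_n\|^2-\tfrac12\|y_{n+1}\|^2=-\sum_{l=1}^n\langle w_0,w_l\rangle-\tfrac12a_0^2 .$$
By (2.5), $H=\frac12\sum_{l=1}^n(a_l^2+a_{l-1}^2)\le\Delta_*$. Expanding the squares shows that
$$D:=H-I=\tfrac12a_0^2+\tfrac12\sum_{l=1}^n\|w_l+w_0\|^2+\tfrac12\sum_{l=0}^{n-1}b_l\ge0. \tag{4.1}$$
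Thus $I\le\Delta_*$, which proves the first assertion.

We next estimate how quickly the steps can turn. For $m\ge1$, define
$$v_m=\frac1m\sum_{l=1}^mw_l,\qquad \zeta_m=v_{m+1}-v_m,\qquad S_m=\sum_{l=1}^m\|w_l-v_m\|^2 .$$
Since $w_{m+1}-v_m=(m+1)\zeta_m$, induction gives $S_m=\sum_{l<m}l(l+1)\|\zeta_l\|^2$.

For $1\le m<n$, apply (2.3) with $x=y_{n-m-1}$ and $y=y_n$, and bound $f(y_{n-m})-f(y_n)$ from below by (2.5). We obtain
$$\sum_{l=1}^ma_l^2-m\langle w_{m+1},v_m\rangle\le\tfrac12b_{m+1}.$$
Consequently,
$$m(m+1)^2\|\zeta_m\|^2+S_m=\sum_{l=1}^m\|w_{m+1}-w_l\|^2\le\sum_{l=0}^m(b_{m+1}-b_l)=(m+1)(m+2)(q_{m+1}-q_m).$$
Let $J=n-1$. Dividing by $(m+1)(m+2)$ and summing over $1\le m<J$ yields, when $J\ge1$,
$$\sum_{l=1}^{J-1}\alpha_l\|\zeta_l\|^2\le q_J,\qquad \alpha_l=l(l+1)\Big(\frac2{l+2}-\frac1{J+1}\Big). \tag{4.2}$$
Since $l+2\le J+1$, we have
$$\alpha_l\ge\frac{2l}3,\qquad \sum_{l=1}^{J-1}\frac1{\alpha_l}\le\sum_{l=1}^{J-1}\frac{l+2}{2l(l+1)}\Big(1+\frac{l+2}{J+1}\Big)\le\tfrac12\log K+C. \tag{4.3}$$

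For the second assertion, we may assume that $K$ is large, $\Delta_*>0$, and $\sigma_k=(2-\eta)\Delta_*$ with $0\le\eta\le\pi^2/\log K$. All implied constants in the rest of this proof are absolute. We have $I\ge(1-\eta)\Delta_*>0$, so $a_0>0$ and $D\le\eta I/(1-\eta)$. By homogeneity, take $a_0=1$. Then (4.1) gives
$$I\le n-\sum_{l=1}^n\langle w_0,w_l+w_0\rangle\le n+\sqrt{2nD}.$$
It follows that $\frac12\le D\le n\eta(1+O(\sqrt\eta))$. In particular, $n\ge3$. From (4.1) and (2.4),
$$q_J\le2\eta(1+O(\sqrt\eta)),\qquad \|v_J+w_0\|^2\le2D/J=O(\eta),\qquad \|v_1-w_0\|^2\le4q_1=O(\eta).$$

The polygonal path $v_1,v_2,\dots,v_J$ therefore joins two nearly opposite, nearly unit vectors. It also stays away from the origin. Indeed, (4.2) and (4.3) give $\|\zeta_m\|^2\le\frac32q_J$ for $m<J$ and, for $m\le J$,
$$\|v_m\|^2=\frac1m\sum_{l=1}^ma_l^2-\frac{S_m}m\ge1-\sum_{l<m}l\|\zeta_l\|^2\ge1-\tfrac32q_J .$$
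On the segment $[v_m,v_{m+1}]$, the squared norm is at least the smaller endpoint value minus $\frac14\|\zeta_m\|^2$, and so at least $1-2q_J$. Radial projection onto a sphere now shows that the path has length at least $\pi-O(\sqrt\eta)$. By the Cauchy–Schwarz inequality, (4.2) and (4.3),
$$\pi^2-O(\sqrt\eta)\le\Big(\sum_{l=1}^{J-1}\|\zeta_l\|\Big)^2\le\eta(1+O(\sqrt\eta))(\log K+C).$$
Since $\eta\le\pi^2/\log K$, we conclude that $\eta\log K\ge\pi^2-O((\log K)^{-1/2})$. □

The matching example follows a discrete logarithmic spiral. Spiralling orbits of convex functions were constructed by Daniilidis et al. [5]. Building a problem from a prescribed orbit is the idea of convex interpolation [14].

**Lemma 4.2.** *For every $N$ and all large $K$, there is a linear program in $\mathbb R^3$ with identical $f_i$, with $g_l(0)=-1$ for all $l$, and with a vector $\bar\lambda$ for which $\Delta=\Delta_*>0$ and*
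$$\sigma_K\ge\Big(2-\frac{\pi^2}{\log K}-\frac C{(\log K)^2}\Big)\Delta .$$

**Proof.** Let $\omega=\pi/\log K\le1/2$. Let $\beta$ be the smaller root of $\beta=\omega^2+\beta^2$, so that $\beta=\omega^2+O(\omega^4)$. Define
$$w_l=l^\beta(\cos(\omega\log l),\sin(\omega\log l)),\qquad 1\le l\le K .$$
We claim that
$$\sum_{l=l_0}^{m}(\langle w_m,w_l\rangle-\|w_l\|^2)\ge0\qquad(1\le l_0\le m\le K). \tag{4.4}$$

Put $u_l=\log(m/l)$. The $l$th term in (4.4) satisfies
$$(ml)^\beta(\cos\omega u_l-e^{-\beta u_l})\ge\tfrac\beta2(ml)^\beta(2u_l-u_l^2)\ge\tfrac\beta2(m^2e^{-2})^\beta(2u_l-u_l^2),$$
because $2u_l-u_l^2$ is negative exactly when $l<me^{-2}$. By this sign pattern, it suffices to prove that $\Psi(m)\ge0$, where
$$\Psi(t)=\sum_{1\le l\le t}\big(2\log(t/l)-\log^2(t/l)\big).$$
The function $\Psi$ is continuous and $\Psi(1)=0$. For $j<t<j+1$, we have $t\Psi'(t)=2(j-\log(t^j/j!))\ge0$, since
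$$\frac{(j+1)^j}{j!}=\prod_{l=1}^j\Big(1+\frac1l\Big)^l\le e^j .$$
This proves (4.4). It also shows that
$$\sum_{l=1}^mu_l\le m,\qquad \sum_{l=1}^mu_l^2\le2m. \tag{4.5}$$

Let $\tilde w_j=w_{K+1-j}$. For large $M$, define $h_j\in(0,M/2)$ by
$$h_1(M-h_1)=2\|\tilde w_1\|^2,\qquad h_j(M-h_j)=\|\tilde w_j\|^2\quad(j\ge2).$$
The $h_j$ decrease. In $\mathbb R^3$, put $y_j=\sum_{l\le j}(\tilde w_l,h_l)$ and $\nu_j=(-\tilde w_j,M-h_j)$. Then
$$\langle\nu_j,y_l-y_{l-1}\rangle=(M-h_j)h_l-\langle\tilde w_j,\tilde w_l\rangle .$$
For $l\le j$ this is nonnegative, and for $l=1$ it is positive. For $l>j$ it is at most $\|\tilde w_l\|^2-\langle\tilde w_j,\tilde w_l\rangle$. Together with (4.4), this gives $\langle\nu_j,y_l-y_j\rangle\le0$ for all $j,l$, and $\langle\nu_j,y_j\rangle>0$.

With $h=\sum_jh_j$, take
$$f_i(x)=M(h-x(3)),\qquad g_j(x)=\frac{\langle\nu_j,x\rangle}{\langle\nu_j,y_j\rangle}-1\quad(j\le K),\qquad g_{K+1}(x)=\frac{x(3)}h-1 .$$
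Each $y_j$ is feasible, $\nu_j$ is normal to $X$ at $y_j$, and $y_{j-1}-\nabla f=y_j+\nu_j$. Hence $y_j=T^j0$ and $\sigma_j=\langle\nu_j,y_j\rangle$. The choice $\bar\lambda=(0,\dots,0,NMh)$ gives $\mathcal L^i\equiv0$ and $\Delta=\Delta_*=Mh$.

As $M\to\infty$,
$$\Delta\to\|w_K\|^2+\sum_l\|w_l\|^2\le(K+1)K^{2\beta},\qquad \sigma_K-\Delta\to-\sum_l\langle w_1,w_l\rangle .$$
With $u_l=\log(K/l)$, we have
$$-\langle w_1,w_l\rangle=K^\beta e^{-\beta u_l}\cos\omega u_l\ge K^\beta(1-\beta u_l-\tfrac12\omega^2u_l^2).$$
By (4.5), the limit of $\sigma_K/\Delta$ is at least
$$1+\frac K{K+1}K^{-\beta}(1-\beta-\omega^2)=2-\frac{\pi^2}{\log K}+O((\log K)^{-2}).$$
A sufficiently large $M$ therefore gives the result. □

**Theorem 4.3.** *Let Assumption 3.1 hold, and let Algorithm 1 use exact averaging. If $c\ge2(F(x^\circ)-F^*)/\delta$, and in particular if $c\ge2\Lambda$, then all its iterates are feasible. Moreover,*
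$$\Theta_1(0)=\Theta_2(0)=2,\qquad \theta_K=2-\frac{\pi^2}{\log K}+O\big((\log K)^{-3/2}\big).$$
*The lower bounds hold for linear programs in $\mathbb R^3$, for every $N$ and every choice of doubly stochastic matrices $\chi^{(k)}$.*

**Proof.** The upper bounds follow from Lemma 4.1 and Proposition 3.3(i). In the example of Lemma 4.2, all agents hold the same vector whatever the matrices are. If $c<N\sigma_K$, then Proposition 3.3(ii) shows that one of the first $K$ iterates is infeasible. Since $\Lambda=N\Delta+\tau$ and $\tau$ may be arbitrarily small, the lower bounds follow. □

**Remark 4.4.** Suppose that $\nu=\sum_l\lambda_l\xi_l$, where $\xi_l\in\partial g_l(x)$, $\lambda_l\ge0$ and $\lambda_lg_l(x)=0$. Active constraints satisfy $\langle\xi_l,x\rangle\ge1$, so $\|\lambda\|_1\le\langle\nu,x\rangle$. Lemma 4.1 thus gives the following statement in the original scale. Along the projected-gradient method for $F$, with step $1/(NL)$ and started at $x^\circ$, all multipliers of the subproblems
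$$\min_{g(x)\le0}\ \langle\nabla F(y_k),x\rangle+\tfrac12NL\|x-y_k\|^2$$
satisfy $\|\lambda\|_1\le2(F(x^\circ)-F^*)/\delta$. Uzawa's bound for the optimal multipliers is the same inequality without the factor two.

**4.2. Inexact averaging** In Proposition 4.5 and Lemmas 4.6 and 4.7, the vectors $x_i^{(k)}$ are generated by the projected iteration. Let $r=1$ for general constraints and $r=2$ for affine constraints. Bars on $x$ and $z$ denote averages over the agents. Put
$$B_k(y)=\frac1{2N}\sum_i\|x_i^{(k)}-y\|^2,$$
$$Q_j^{(k)}(y)=f_j(x_j^{(k-1)})+\langle\nabla f_j(x_j^{(k-1)}),y-x_j^{(k-1)}\rangle+\tfrac12\|y-x_j^{(k-1)}\|^2 .$$
We drop the superscript $k$ when no confusion can arise. Then $\nabla Q_j(y)=y-z_j$, and
$$f_j(y)\le Q_j(y)\le f_j(y)+\tfrac12\|y-x_j^{(k-1)}\|^2 .$$
In particular, $Q_j\ge0$ on $X$.

The point $x_i^{(k)}$ minimizes $\hat Q_i=\sum_j\chi_{ij}Q_j$ over $X$. Similarly, $u^{(k)}=\Pi\bar z^{(k)}$ minimizes $\bar Q=N^{-1}\sum_jQ_j$ over $X$. Let $E_k=\bar Q(u^{(k)})$. Expanding $\hat Q_i(0)$ about $x_i^{(k)}$ gives
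$$\sigma_i^{(k)}+\hat Q_i(x_i^{(k)})+\tfrac12\|x_i^{(k)}\|^2=\hat Q_i(0)\le\sum_j\chi_{ij}^{(k)}\big(f_j(0)+\tfrac12\|x_j^{(k-1)}\|^2\big). \tag{4.6}$$

If $\Delta=0$, then (4.6) shows by induction that all loads vanish. Otherwise, we replace $f_i(x)$, $g(x)$ and $\bar\lambda$ by $f_i(\sqrt\Delta\,x)/\Delta$, $g(\sqrt\Delta\,x)$ and $\bar\lambda/\Delta$. This divides the loads by $\Delta$, so we may assume that $\Delta=1$. Averaging (4.6) over $i$ and summing over the iterations gives
$$B_k(0)+\sum_{l=1}^k\frac1N\sum_i\hat Q_i^{(l)}(x_i^{(l)})\le k. \tag{4.7}$$
Since $E_k\le\bar Q(0)\le1+B_{k-1}(0)$ and $\chi_{ij}\le(1+\varepsilon_k)/N$, we also obtain
$$E_k\le k,\qquad \|x_i^{(k)}\|^2\le2(1+\varepsilon_k)k. \tag{4.8}$$

**Proposition 4.5.** *Let $\varepsilon_k\le1/2$ and $e_k=\max_i\langle\hat z_i^{(k)}-\bar z^{(k)},x_i^{(k)}-u^{(k)}\rangle$. Then:*

(i) *$\|x_i^{(k)}-u^{(k)}\|^2\le e_k\le4\varepsilon_k^rE_k$ for all $i$;*

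(ii) *$B_k(Ty)\le B_{k-1}(y)+e_k$ for all $y\in\mathbb R^d$.*

**Proof.** (i) The first inequality is firm nonexpansiveness. The function $R_i=\hat Q_i-\bar Q$ is affine with gradient $\bar z-\hat z_i$, and $|R_i|\le\varepsilon_k\bar Q$ on $X$. For an index $i$ attaining the maximum, $e_k=R_i(u)-R_i(x_i)$. From $\hat Q_i(x_i)\le\hat Q_i(u)$ we get $\bar Q(x_i)\le E_k+e_k$. Hence $e_k\le\varepsilon_k(2E_k+e_k)$, which proves the case $r=1$.

For affine constraints, $\ell=\bar\lambda^Tg/N$ is affine and $\ell(u)\le0$. The quadratic $Q_j+\ell$ has identity Hessian and is nonnegative on $\mathbb R^d$. Thus $\|\nabla(Q_j+\ell)(u)\|^2\le2Q_j(u)$. Since
$$\bar z-\hat z_i=\sum_j(\chi_{ij}-N^{-1})\nabla(Q_j+\ell)(u),$$
we obtain $e_k\le\max_i\|\hat z_i-\bar z\|^2\le2\varepsilon_k^2E_k$.

(ii) Let $z=y-\nabla f(y)$. Applying (2.2) to each $f_j$ gives $\|\bar z-z\|^2\le2B_{k-1}(y)$. Firm nonexpansiveness gives
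$$\|x_i-Ty\|^2\le\langle\bar z-z,x_i-Ty\rangle+\langle\hat z_i-\bar z,x_i-u\rangle+\langle\hat z_i-\bar z,u-Ty\rangle .$$
The last term has average zero by double stochasticity. Therefore $2B_k(Ty)\le B_{k-1}(y)+B_k(Ty)+e_k$. □

We now compare the average iterate with exact orbits of $T$.

**Lemma 4.6.** *Suppose that $A=\sup_kk\varepsilon_k^r<\infty$, and put $G=16\sqrt{A(1+A)}$. For $k\ge1$ and $0\le l\le k$, we have $E_k\le64(1+A)$ and*
$$\|x_i^{(k)}-\bar x^{(k)}\|^2\le\frac{4G^2}k,\qquad \|\bar x^{(k)}-T^{k-l}\bar x^{(l)}\|^2\le4G^2\sum_{j=\max\{l,1\}}^k\frac1j. \tag{4.9}$$

**Proof.** For the bound on $E_k$, we may assume by (4.8) that $k>64(1+A)$. Let $m=\lfloor k/(8(1+A))\rfloor$, so that $m\ge k/(16(1+A))$. For $k-m<j\le k$, we have $\varepsilon_j^r\le2A/k\le1/32$. Proposition 4.5(i) gives
$$E_{j+1}\le f(u^{(j)})+B_j(u^{(j)})\le E_j+\tfrac12e_j\le(1+4A/k)E_j .$$
Hence $E_k\le2E_j$ for these $j$. Also $\hat Q_i^{(j)}(x_i^{(j)})\ge(1-\varepsilon_j)E_j\ge E_k/4$. Now (4.7) yields $mE_k/4\le k$, as required.

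If $\varepsilon_k\le1/2$, it follows that $e_k\le G^2/k$, and Proposition 4.5(i) gives the first inequality in (4.9). If $\varepsilon_k>1/2$, then $k\le4A$ and $1+\varepsilon_k\le6\varepsilon_k^r$. In that case (4.8) gives
$$\|x_i^{(k)}-\bar x^{(k)}\|^2\le8(1+\varepsilon_k)k\le48A\le192A^2/k\le4G^2/k .$$

For the second inequality, let $y'_j=T^{j-l}\bar x^{(l)}$ for $j\ge l$. We claim that
$$B_j(y'_j)\le B_{j-1}(y'_{j-1})+G^2/j\qquad(j>l).$$
If $\varepsilon_j\le1/2$, this follows from Proposition 4.5(ii). Otherwise, note that $\|y'_l\|^2\le2l$ by (4.7), and that $\|Tx\|^2\le\|x\|^2+2$ by (2.3). Thus $\|y'_j\|^2\le2j$, and
$$B_j(y'_j)\le2B_j(0)+\|y'_j\|^2\le4j\le64A^2/j\le G^2/j .$$
This proves the claim. Finally, $B_0(y'_0)=0$ when $l=0$, while $B_l(y'_l)\le2G^2/l$ when $l\ge1$. Summing and using $\|\bar x^{(k)}-y'_k\|^2\le2B_k(y'_k)$ completes the proof. □

The errors in (4.9) need not be summable, so a single comparison orbit does not control the last step well enough. We restart the comparison at geometrically decreasing distances from time $k$.

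**Lemma 4.7.** *Under the hypothesis of Lemma 4.6, for all $k\ge1$,*
$$\|\bar x^{(k-1)}\|\le(1+CG)\sqrt k,\qquad \|\bar x^{(k)}-\bar x^{(k-1)}\|\le(1+CG)\frac{\sqrt{k+1}}k .$$

**Proof.** Up to time $k$, the average iterate stays within $\rho_0=2G\sqrt{1+\log k}$ of the orbit $T^j0$, by (4.9). The first bound follows from (2.6).

Let $n_j=\lfloor k/2^j\rfloor$, and let $J$ be the first index with $n_J=0$. Put
$$\kappa_j=k-n_j,\qquad m_j=\kappa_{j+1}-\kappa_j,\qquad V_j=\|\bar x^{(\kappa_{j+1})}-\bar x^{(\kappa_j)}\|/m_j .$$
Then $V_{J-1}=\|\bar x^{(k)}-\bar x^{(k-1)}\|$. For $1\le j<J$ we have $\kappa_j\ge k/2$. By (4.9), the orbit of $T$ started from $\bar x^{(\kappa_j)}$ stays within $\rho_j=4G\sqrt{n_j/k}$ of the average iterate until time $k$.

Let $0\le j\le J-2$, and consider the exact orbit started at time $\kappa_j$. By (2.7) and the monotonicity of the step lengths, its displacement per step on $[\kappa_{j+1},\kappa_{j+2}]$ is at most its displacement per step on $[\kappa_j,\kappa_{j+1}]$. Since $m_j\ge n_j/2$ and $m_{j+1}\ge n_j/6$,
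$$V_{j+1}\le V_j+\frac{\rho_j}{m_j}+\frac{2\rho_j}{m_{j+1}}\le V_j+\frac{14\rho_j}{n_j}.$$
As $n_j\ge2^{J-1-j}$, we have $\sum_{j<J}\rho_j/n_j\le CG/\sqrt k$. Therefore $V_{J-1}\le V_j+CG/\sqrt k$ for every $j<J$. Multiply by $m_j$ and sum. Comparing with the orbit $T^j0$ and using (2.6), we obtain
$$kV_{J-1}\le\sum_{j<J}\|\bar x^{(\kappa_{j+1})}-\bar x^{(\kappa_j)}\|+CG\sqrt k\le\sqrt{k+1}+2J\rho_0+CG\sqrt k .$$
Since $J\le1+\log_2k$, we have $J\rho_0\le CG\sqrt k$, and the second bound follows. □

The next lemma shows what one inaccurate consensus stage can do.

**Lemma 4.8.** *Let $N\ge2$, $k\ge1$, $0<\epsilon\le1$ and $r\in\{1,2\}$. Suppose that $\chi^{(l)}=U$ for $l<k$, and $\chi^{(k)}=\epsilon I+(1-\epsilon)U$. There is a problem in $\mathbb R^2$ satisfying Assumption 3.1, with affine constraints if $r=2$, for which Algorithm 1 gives $x_1^{(k)}\notin X$ whenever $c\le\frac15\sqrt{k\epsilon^r}\,\Lambda$.*

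**Proof.** Put $h=\sqrt{k\epsilon^{r-2}}$, $\xi_1=1$, $\xi_2=-1$, and $\xi_i=0$ for $i>2$. Take $x^\circ=0$, $L=1$ and
$$f_i(x)=-x(1)+\tfrac12x(2)^2-\xi_ih\,x(2),\qquad g_1(x)=\frac{x(1)}k-1,\qquad g_2(x)=\frac{x(1)+x(2)}k-1 .$$
If $r=1$, add the constraint $g_3(x)=(h\,x(2)/k)^2-1$. Let $\bar\lambda_2=0$, and let the other entries of $\bar\lambda$ equal $Nk$. Then $\mathcal L^i\ge-3k/2$ if $r=2$, and $\mathcal L^i\ge-9k/4$ if $r=1$. Thus $\Lambda\le\frac94Nk+\tau$.

For $l<k$, all agents have $\hat z_i^{(l)}=x_i^{(l)}=(l,0)\in X$. Next, $\hat z_1^{(k)}=(k,\epsilon h)$. Its projection is $(k-\epsilon h/2,\epsilon h/2)$, where only $g_2$ is active. The load is $\frac12k\epsilon h=\frac12k\sqrt{k\epsilon^r}$. For small $\tau$, this exceeds $c/N$, so Proposition 3.3(ii) applies. □

Continuing the quadratic terms linearly for large $|x(2)|$ makes this example satisfy the bounded-gradient assumptions of [9] as well.

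**Theorem 4.9.** *Let $r\in\{1,2\}$, let $\varepsilon$ be any nonnegative sequence, and put $A=\sup_{k\ge1}k\varepsilon_k^r$. Then*
$$\max\Big\{2,\ \frac15\sup_{k\ge1}\sqrt{k\min\{\varepsilon_k,1\}^r}\Big\}\le\Theta_r(\varepsilon)\le2+C(\sqrt A+A^2).$$
*In particular, a finite safe factor exists for convex constraints if and only if $\varepsilon_k=O(1/k)$. It exists for affine constraints if and only if $\varepsilon_k=O(1/\sqrt k)$.*

**Proof.** The lower bound follows from Theorem 4.3, and from Lemma 4.8 with $N=2$ and $\epsilon=\min\{\varepsilon_k,1\}$.

For the upper bound, let $A<\infty$ and consider the projected iteration with $\Delta=1$. By (4.6),
$$\sigma_i^{(k)}\le1+\varepsilon_k+\max_j\tfrac12\big(\|x_j^{(k-1)}\|^2-\|x_i^{(k)}\|^2\big).$$
For $k=1$, the maximum is nonpositive. For $k\ge2$, Lemmas 4.6 and 4.7 give, with one value of $C$,
$$\|x_j^{(k-1)}\|\le a:=(1+CG)\sqrt k,\qquad \|x_j^{(k-1)}-x_i^{(k)}\|\le v:=(1+CG)\frac{\sqrt{k+1}}k .$$
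Since $v\le a$, the maximum is at most
$$av-\tfrac12v^2=(1+CG)^2\Big(\sqrt{1+\frac1k}-\frac{k+1}{2k^2}\Big)\le(1+CG)^2 .$$
Using $\varepsilon_k\le A^{1/r}$ and the definition of $G$, we obtain $\sigma_i^{(k)}\le2+C(\sqrt A+A^2)$. Proposition 3.3(i) completes the proof. □

**Corollary 4.10.** *Fix $N\ge2$, $\gamma\in(0,1)$ and positive integers $t_k$. Let $\chi^{(k)}$ be a product of $t_k$ arbitrary nonnegative doubly stochastic matrices $W$ with $\|W-U\|_2\le\gamma$. A finite factor is safe for all these networks and all problems satisfying Assumption 3.1 if and only if*
$$\inf_{k\ge1}\,\big(t_k-\log_{1/\gamma}k\big)>-\infty .$$
*For problems with affine constraints, the same holds with $\frac12\log_{1/\gamma}k$ in place of $\log_{1/\gamma}k$.*

**Proof.** The two conditions say that $k\gamma^{rt_k}$ is bounded, for $r=1$ and $r=2$ respectively. Sufficiency follows from Theorem 4.9 with $\varepsilon_k=N\gamma^{t_k}$. For necessity, use $W=U$ before iteration $k$ and $W=\gamma I+(1-\gamma)U$ during iteration $k$. Then apply Lemma 4.8 with $\epsilon=\gamma^{t_k}$. □

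**Remark 4.11.** The schedule of [9] has a finite safe factor depending only on $N$, $\Gamma$ and $\gamma$. Adding $t$ consensus steps to every iteration multiplies the bound on $A$ by $\gamma^{rt}$. The factor in Theorem 4.9 therefore tends to $2$ geometrically in $t$.

**Remark 4.12.** Neither the starting point nor the absence of momentum can be dropped from Theorem 4.3. Take $N=L=1$ and $x^\circ=0$.

First, let $f(x)=\frac12(x(2)-1)^2$, $g(x)=(x(1)+x(2))/R-1$ and $\bar\lambda=0$, so that $\Lambda=\frac12+\tau$. From the feasible point $(R,0)$, the first load is $R/2$, which is arbitrarily large.

Second, apply the accelerated method of [2], with momentum $(k-1)/(k+2)$, to $f(x)=-x$ from the origin. Without constraints, its $k$th step has length $(k+2)/4$ for $k\ge2$. Let $R$ be its $(k-1)$th iterate, and impose $g(x)=x/R-1\le0$. The choice $\bar\lambda=R$ gives $\Lambda=R+\tau$, whereas the $k$th load is $R(k+2)/4$.

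By Proposition 3.3(ii), there is no finite safe factor in either setting.

## 5. Numerical example

The following instance shows that $c=\Lambda$ can fail after only three iterations. All numbers are exact. Let $f_i(x)=-100\,x(3)$ for every agent, $L=1$ and $x^\circ=0$. The constraints are $g_j(x)=\langle\nu_j,x\rangle/\sigma_j-1$ for $j=1,2,3$, with the data below, and $g_4(x)=x(3)/12.03-1$.

| $j$ | $y_j$ | $\nu_j$ | $\sigma_j$ |
|---|---|---|---|
| 1 | $(30,\,0,\,11)$ | $(-30,\,0,\,89)$ | $79$ |
| 2 | $(35,\,8,\,12)$ | $(-5,\,-8,\,99)$ | $949$ |
| 3 | $(34,\,9,\,12.03)$ | $(1,\,-1,\,99.97)$ | $1227.6391$ |

Substitution shows that each $y_j$ is feasible, that $g_j(y_j)=0$, and that $y_{j-1}+(0,0,100)=y_j+\nu_j$, where $y_0=0$. The $y_j$ are therefore the projected iterates, and the $\sigma_j$ are their loads. The third step moves back towards the origin, since $\|y_3\|<\|y_2\|$.

With the optimal multiplier $\bar\lambda=(0,0,0,1203N)$ and $\tau=N$, we have $\Lambda=1204N$, and the penalty $c=\Lambda$ is exact. By Proposition 3.3, Algorithm 1 produces $y_1$, then $y_2$, and then an infeasible point. Hence the averaged iterates in [9, Theorem 4.8] need not be feasible, even from the Slater vector and with exact averaging. With $c=2\Lambda$, the algorithm reaches the solution $y_3$ in three feasible steps.

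## 6. Conclusion

We have determined when a fixed multiple of the Slater penalty parameter keeps a distributed proximal-gradient method feasible, for smooth convex objectives and a start at the Slater vector. With exact averaging the best multiple is two, and its finite-horizon correction is $\pi^2/\log K$ to first order. On time-varying networks, a finite multiple exists precisely above a logarithmic consensus threshold, which is halved for affine constraints. Our lower bound for the threshold uses weights that change in time, so it does not settle the case of a fixed network. The exact dependence of the best factor on $A$ in Theorem 4.9 also remains open.
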